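# EXACTLY NORMAL ESTIMATORS AT NONPARAMETRIC RATES

Claude

*Autonomous unpublished manuscript*

In the standard nonparametric problems, rate-optimal estimators based on a fixed sample size cannot converge to a limit distribution locally uniformly. We show that a random sample size removes this obstacle. In an arbitrary i.i.d. model, every bounded real functional which is uniformly estimable with rate $n^\alpha$, $0<\alpha<1/2$, has a randomized estimator whose error is exactly $\mathcal N(0,n^{-2\alpha})$ under every distribution in the model. Its sample size $N$ is drawn in advance and fulfills $P\{N\ge tn\}\le Ct^{-\alpha}$. Conversely, an exactly normal estimator with such a tail yields fixed-sample estimators with rate $n^\alpha$. We also consider densities $p$ on $[0,1]$ in a Hölder ball of order $\beta\in(0,2]$. Here the white noise model with drift $p$ and noise level $n^{-1/2}$ can be generated exactly if and only if $\beta>1/2$. With probability tending to one, $O(n)$ observations suffice for $\beta>1$. For $1/2<\beta\le1$ the number required is $n^{\beta/(2\beta-1)}$, up to logarithmic factors.

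*AMS subject classifications:* 62G05, 62L12, 62B15.
*Keywords and phrases:* exact pivot, random sample size, minimax rate, Bernoulli factory, white noise.

## 1 Introduction

To turn an estimator into confidence limits, one would like to know the distribution of its error. When the optimal rate is slower than $n^{1/2}$, this is usually impossible even asymptotically. Under conditions on the modulus of continuity of the functional, Pfanzagl (2000) excludes locally uniform convergence to a limit distribution. Liu and Brown (1993) and Pfanzagl (2001) exclude locally uniform asymptotic unbiasedness with finite asymptotic variance. Low (1995) and Derumigny and Schmidt-Hieber (2023) give quantitative trade-offs between bias and variance.

These results take the sample size as fixed. Pfanzagl (2001) measures the *error* by tightness and truncated moments, and it is natural to be equally liberal about the *sample size*, asking only that $N/n$ be bounded in probability. The conclusion is then reversed. If a bounded functional is uniformly estimable with rate $n^\alpha$, $0<\alpha<1/2$, then $O_P(n)$ observations suffice for an estimator whose error is exactly $\mathcal N(0,n^{-2\alpha})$, for every $n$ and every distribution in the family. No smoothness, convexity or domination is assumed. The estimator is unbiased, has a known variance, and gives confidence limits with exact covering probability at all levels.

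The price is a heavy tail of $N$, and we determine it. For rates $c_n$ polynomially slower than $n^{1/2}$, in the sense of (2.1), a bounded functional is estimable with rate $c_n$ if and only if it has an exactly normal estimator with $P\{N\ge m\}=O(1/c_m)$, uniformly in $P$. The minimax rate is thus the optimal tail of a stopping time. In particular, when the minimax exponent is below $1/2$, the expected sample size cannot be bounded on the family. Normality holds unconditionally, not given $N$. The results therefore describe what is possible, and are not offered as a practical recipe.

For a whole density, consistent estimability no longer suffices. Over a Hölder ball of order $\beta$, the error can be made exactly white noise if and only if $\beta>1/2$. A linear number of observations suffices, with high probability, for $\beta>1$ but not for $\beta<1$. The first threshold is familiar from asymptotic equivalence (Nussbaum, 1996; Brown and Zhang, 1998). The second arises from exactness.

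Stein (1945) used a random sample size to obtain a prescribed error distribution for a normal mean, and Huber (2017) did so for the relative error of a Bernoulli mean. Randomizing over a sequence of approximations is a known way to remove bias (Rychlik, 1995; McLeish, 2011; Rhee and Glynn, 2015). It fixes the mean of the error, but not its distribution. Li and Liu (2026) reproduce one experiment exactly by sampling sequentially from another, accumulating likelihood ratios between the states.

The closest earlier work concerns Bernoulli factories, which turn a $p$-coin into an $f(p)$-coin. Keane and O'Brien (1994) settled existence. Nacu and Peres (2005) and Holtz, Nazarov and Peres (2011) related the tail of the number of tosses to the smoothness of $f$; see also Koskela et al. (2025). We borrow from this literature, and from Łatuszyński et al. (2011), the idea of approximating the target from below by terms which increase after averaging. Here the model is arbitrary, the target is a density with Gaussian tails, and the minimax rate takes the place of smoothness.

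Section 2 proves the general theorems. Section 3 gives a lower bound at a single distribution and some examples. Section 4 treats white noise. Four lemmas are deferred to Section 5.

## 2 The general result

Let $\mathfrak P$ be any family of probability measures on a measurable space $(X,\mathcal A)$, and let $\kappa:\mathfrak P\to[0,1]$. Other bounded functionals reduce to this case by rescaling. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. The constant $C$ may change from line to line.

A *procedure* has access to i.i.d. observations $x_1,x_2,\dots$ from $P$ and to an independent uniform variable $U$. It consists of a stopping time $N\ge1$ for the filtration generated by $(U,x_1,\dots,x_m)$, finite a.s. under every $P\in\mathfrak P$, and an output $T$ which is measurable at time $N$. An *estimator* is a procedure with real output. Restarting a procedure on the unused observations, with fresh randomization, gives independent copies, which we call *runs*. Probabilities and expectations are written $P\{\cdot\}$ and $E_P$.

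**Definition 2.1** *An estimator is $\tau$-accurate if $P\{|T-\kappa(P)|>\tau\}\le1/4$ for every $P\in\mathfrak P$. It is $\sigma$-normal if $T-\kappa(P)$ has distribution $\mathcal N(0,\sigma^2)$ for every $P\in\mathfrak P$. The functional is estimable with rate $c_n$ if, for some $K$ and every $n$, there is a $K/c_n$-accurate estimator based on $n$ observations.*

**Theorem 2.2** *The following are equivalent.*

*(a) For every $\tau>0$ there is a $\tau$-accurate estimator.*

*(b) There is an unbiased estimator whose variance is bounded on $\mathfrak P$.*

*(c) For every $\sigma>0$ there is a $\sigma$-normal estimator.*

The main theorem determines the cost. We consider positive sequences such that, for some $a\in(0,1/2)$,

$$c_n\uparrow\infty\qquad\text{and}\qquad c_n/n^a\ \text{ is nonincreasing}.\tag{2.1}$$

Up to asymptotic equivalence, this covers $n^\alpha(\log n)^\gamma$ with $0<\alpha<1/2$, as well as positive powers of $\log n$.

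**Theorem 2.3** *Assume (2.1). There is a constant $C$, depending only on $a$, with the following properties.*

*(a) Let $K>c_1$, and assume that for every $n$ there is a $K/c_n$-accurate estimator based on $n$ observations. Then for every $\sigma\in(0,1]$ there is a $\sigma$-normal estimator whose sample size is independent of the observations and fulfills*

$$P\{N\ge m\}\le\frac{CK}{\sigma c_m},\qquad m\in\mathbf N.\tag{2.2}$$

*(b) Let $K,\sigma>0$, and assume that some $\sigma$-normal estimator, with an arbitrary stopping rule, fulfills $P\{N\ge m\}\le K/(\sigma c_m)$ for all $m$ and $P$. Then for every $n$ with $\sigma c_n\ge CK$ there is a $CK/c_n$-accurate estimator based on $n$ observations.*

Since $\kappa$ is bounded, the finitely many $n$ left out in (b) do not affect the rate.

**Corollary 2.4** *(a) If $\kappa$ is estimable with rate $n^\alpha$, $0<\alpha<1/2$, there are estimators $(N_n,T_n)$ and a constant $C$ such that, for all $n$, $P$ and $t>0$,*

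$$n^\alpha(T_n-\kappa(P))\sim\mathcal N(0,1),\qquad P\{N_n\ge tn\}\le Ct^{-\alpha}.$$

*(b) Let $\alpha^*$ be the supremum of all $\alpha\ge0$ for which $\kappa$ is estimable with rate $n^\alpha$. Assume $\alpha^*<1/2$, and let $\sigma\in(0,1]$. A $\sigma$-normal estimator with $\sup_PE_PN^\gamma<\infty$ exists if $0<\gamma<\alpha^*$, and does not exist if $\gamma>\alpha^*$.*

**Proof** Part (a) is (2.2) with $\sigma=n^{-\alpha}$. Existence in (b) follows from (2.2) with an exponent in $(\gamma,\alpha^*)$. If $\gamma>\alpha^*$, choose $\alpha$ with $\alpha^*<\alpha<\min\{\gamma,1/2\}$. A bounded moment of order $\gamma$ gives a tail $O(m^{-\alpha})$. Theorem 2.3(b) then gives the rate $n^\alpha$, a contradiction. ∎

Our constructions rest on the next proposition. Let $\mu$ be a $\sigma$-finite measure on a standard Borel space. A *random density* is a procedure whose output is a probability density $y\mapsto g(y)$ with respect to $\mu$, jointly measurable in $y$ and the underlying random variables.

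**Proposition 2.5** *Let $f_P$, $P\in\mathfrak P$, be positive probability densities. Let $b\ge2$ be an integer, $q_0\in(0,1)$, $q_j:=q_0b^{-j}$ and $w_j:=q_j-q_{j+1}$. Assume there are random densities $g_0,g_1,\dots$ and a number $v$ such that, for every $P$ and $\mu$-almost every $y$,*

$$E_Pg_0(y)\le(1+w_0)f_P(y),\qquad E_Pg_0(y)^2\le vf_P(y)^2,\tag{2.3}$$

$$E_P\big(g_j(y)/f_P(y)-1\big)_+^2\le w_j^2/2,\qquad j\ge1.\tag{2.4}$$

*Put $k_1:=\lceil2v/w_1^2\rceil$ and $k_j:=2b^2$ for $j\ge2$. Then there is a procedure whose output has density $f_P$ under every $P$. It first draws $J\ge0$ with $P\{J>j\}=q_j$. If $J=j$, its sampling consists of $k_{i+1}\cdots k_j$ runs of $g_i$ for each $i\le j$, the empty product being 1.*

**Proof** (i). We define procedures whose outputs are nonnegative functions $L_j$ with $\int L_j\,d\mu=1-q_j$. Let $L_0:=(1-q_0)g_0$. For $j\ge1$, let $\bar L_{j-1}$ be the average of $k_j$ runs of $L_{j-1}$, run $g_j$ once, and put

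$$D_j:=\big((1-q_j)g_j-\bar L_{j-1}\big)_+,\qquad d_j:=\int D_j\,d\mu,\qquad L_j:=\bar L_{j-1}+w_{j-1}D_j/d_j.$$

Since $d_j\ge(1-q_j)-(1-q_{j-1})=w_{j-1}$, the function $L_j$ is well defined. It has the required integral, and

$$L_j\le\bar L_{j-1}+D_j=\max\{\bar L_{j-1},(1-q_j)g_j\}.\tag{2.5}$$

If $J=0$, run $g_0$ and draw $T$ from it. If $J=j\ge1$, which has probability $w_{j-1}$, run $L_j$ and draw $T$ from $D_j/d_j$. The density of $T$ is then

$$E_PL_0+\sum_{j\ge1}w_{j-1}E_P(D_j/d_j)=\lim_{j\to\infty}E_PL_j.\tag{2.6}$$

(ii). Fix $P$ and a point $y$ fulfilling (2.3) and (2.4). To each run of $L_j$ we attach a random variable $Z_j$, as follows: $Z_0:=L_0(y)/f_P(y)$, and

$$Z_j:=1-q_j+\max\big\{(\bar Z_{j-1}-1+q_j)_+,\ (g_j(y)/f_P(y)-1)_+\big\}.$$

Here $\bar Z_{j-1}$ is the average over the runs forming $\bar L_{j-1}$. By (2.5) and induction, $L_j(y)\le Z_jf_P(y)$. We claim that

$$E_PZ_j\le1-q_{j+1},\qquad\operatorname{Var}_PZ_j\le k_{j+1}w_{j+1}^2/2.\tag{2.7}$$

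For $j=0$ this follows from (2.3), since $(1-q_0)(1+w_0)\le1-q_1$. If (2.7) holds for $j-1$, then

$$E_P(\bar Z_{j-1}-1+q_j)_+^2\le\operatorname{Var}_P\bar Z_{j-1}\le w_j^2/2.$$

Together with (2.4) this gives $E_P(Z_j-1+q_j)^2\le w_j^2$. Hence $E_PZ_j\le1-q_j+w_j=1-q_{j+1}$ and $\operatorname{Var}_PZ_j\le w_j^2=b^2w_{j+1}^2$. This proves (2.7).

(iii). By (2.7), the density (2.6) is at most $f_P$ almost everywhere. Both integrate to 1, so they agree. ∎

**Proof of Theorem 2.2** Clearly (c) implies (b), and (b) implies (a) by averaging runs. Assume (a). We may take $\sigma\le1$, since independent normal noise can be added.

Fix an integer $b\ge2$, and put $q_0:=1/b$ and $\eta_j:=w_j/5$. Lemma 5.1 provides estimators $S_j$ with

$$E_P\exp\big[(S_j-\kappa(P))^2/(\eta_j\sigma)^2\big]\le2,\qquad P\in\mathfrak P.$$

Let $g_j$ be the density of $\mathcal N(S_j,(1-\eta_j)\sigma^2)$, and $f_P$ that of $\mathcal N(\kappa(P),\sigma^2)$. By Lemma 5.2, the inequality in (2.4) holds for all $j\ge0$. For $j=0$ it implies (2.3) with $v=4$. Proposition 2.5 yields (c). ∎

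**Proof of Theorem 2.3** (i). For $\tau\in(0,1]$ let $\nu(\tau)$ be the least $n$ with $K/c_n\le\tau$. Since $K>c_1$, we have $\nu(\tau)\ge2$. For $t\ge1$ we have $c_{\nu(\tau/t)}\ge tK/\tau>tc_{\nu(\tau)-1}$, so (2.1) gives

$$\nu(\tau)\le2t^{-1/a}\nu(\tau/t).\tag{2.8}$$

Use the construction from the preceding proof, with the least integer $b\ge2$ such that $b^{1/a}\ge4b^2$. Put $\nu_j:=\nu(\eta_j\sigma/4)$. By Lemma 5.1, (2.8) and $1/a>2$, the estimator $S_j$ uses a fixed number of observations, at most

$$\sum_{i\ge0}33\cdot4^i\cdot2\cdot2^{-i/a}\nu_j\le C\nu_j.$$

Hence $N$ is a function of $J$. Using (2.8) again, we obtain on $\{J=j\}$

$$N\le Ck_1\sum_{i\le j}(2b^2)^{j-i}\nu_i\le2Ck_1\nu_j\sum_{i\le j}2^{-(j-i)}\le C_1\nu_j,$$

where $C_1\ge1$ depends only on $a$.

(ii). Given $m$, let $j$ be the least index with $C_1\nu_j\ge m$. Then $P\{N\ge m\}\le P\{J\ge j\}=bq_j$. Since $m\le2C_1(\nu_j-1)$ and $\eta_j\ge q_j/10$,

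$$c_m\le(2C_1)^ac_{\nu_j-1}\le(2C_1)^a\,40K/(q_j\sigma).$$

This proves (a).

(iii). For (b), let first $n=2^I$ be such that $A:=K/(\sigma c_n)\le1/20$. By (2.1),

$$P\{N\ge m\}\le A(n/m)^a,\qquad m\le n.\tag{2.9}$$

Run the $\sigma$-normal estimator once and call the result $T_0$. If it has not stopped after $n$ observations, break off and put $T_0:=0$. With probability at least $0.9$ we have $|T_0-\kappa(P)|\le2\sigma$.

We now condition on $T_0$. For a new run $T$, the probability of $T>T_0$ is

$$\pi:=\Phi\big((\kappa(P)-T_0)/\sigma\big).$$

We estimate $\pi$ by a multilevel scheme (compare Giles, 2008). For $0\le i<I$ put $u_i:=n/2^i$, and make $r_i:=\lceil u_i^{1/2}/A\rceil$ runs, each broken off after $2^{i+1}$ observations. Let $\hat\pi_i$ be the relative frequency of the event $\{T>T_0,\ 2^i\le N<2^{i+1}\}$ among these runs, and let $\hat\pi:=\sum_i\hat\pi_i$.

Put $B:=\sum_{l\ge1}2^{l(a-1/2)}<\infty$. By (2.9), the bias of $\hat\pi$ is at most $A$ in absolute value, and its variance is at most $\sum_iAu_i^a/r_i\le BA^2$. The expected length of a run at level $i$ is at most

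$$\sum_{m\le2^{i+1}}A(n/m)^a\le4Anu_i^{a-1}.$$

Since $r_i\le2u_i^{1/2}/A$, the expected total length is at most $8Bn$. By the inequalities of Chebyshev and Markov, with probability at least $0.9$ the total length is at most $160Bn$ and $|\hat\pi-\pi|\le(20(1+B))^{1/2}A$.

Break off, with output 0, if the total length would exceed $160Bn$. Otherwise project $\hat\pi$ onto $[\Phi(-2),\Phi(2)]$ and report $T_0+\sigma\Phi^{-1}(\hat\pi)$. On that interval $\Phi^{-1}$ has Lipschitz constant less than 19. The resulting estimator is therefore $CK/c_n$-accurate. It uses at most $C_2n$ observations, where $C_2:=1+160B$.

(iv). Let now $n'$ be arbitrary with $\sigma c_{n'}\ge CK$. The hypothesis for $m=1$ gives $K\ge\sigma c_1$, hence $(n')^a\ge C$. If $C$ is large, there is a largest power $n$ of 2 with $C_2n\le n'$. It fulfills $c_{n'}\le(2C_2)^ac_n$, so that $A\le(2C_2)^a/C\le1/20$. Step (iii) now yields (b). ∎

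**Remark 2.1** Boundedness of $\kappa$ cannot simply be omitted. Consider any estimator in the Cauchy location family. For suitable $m$ and $u$, the event $\{N\le m,\ |T|\le u,\ \max_{i\le m}|x_i|\le u\}$ has positive probability at location 0. At a large location $\vartheta$ its probability is at least $c\vartheta^{-2m}$ with $c>0$. This is incompatible with a normal error.

## 3 Applications to nonparametric functionals

The converse in Theorem 2.3 holds for every family, but refers to the supremum over $P$. Under a two-point condition there is a bound at a single $P_0$. It includes the critical moment and applies to every error distribution. Let $H$ be the Hellinger distance, $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$.

**Theorem 3.1** *Let $\alpha\in(0,1/2)$, and let $P_0,P_1,\ldots\in\mathfrak P$ fulfill*

$$H(P_0,P_n)\le n^{-1/2},\qquad\liminf_{n\to\infty}n^\alpha|\kappa(P_n)-\kappa(P_0)|>0.\tag{3.1}$$

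*If the error $T-\kappa(P)$ of an estimator has the same distribution under $P_0$ and all $P_n$, then $E_{P_0}N^\alpha=\infty$.*

Such a sequence exists under condition (4.8) of Pfanzagl (2001), because $H$ is bounded by the $\chi^2$-distance.

**Proof** Choose $t\in(0,1]$ at which the characteristic function of the error has modulus at least $1/2$. Put $\Delta_n:=\kappa(P_n)-\kappa(P_0)$. Comparing characteristic functions shows that the distributions of $T$ under $P_0$ and $P_n$ have total variation distance at least $|e^{it\Delta_n}-1|/4\ge t|\Delta_n|/8$. By Lemma 5.3,

$$n^\alpha|\Delta_n|\le48t^{-1}E_{P_0}\big[n^\alpha\min\{1,(N/n)^{1/2}\}\big].$$

The integrand is at most $N^\alpha$ and tends to 0. If $E_{P_0}N^\alpha<\infty$, dominated convergence contradicts (3.1). ∎

**Example 3.1** Let $\mathfrak P$ consist of the densities on $\mathbf R$ in a Hölder class of order $\beta>0$ with a given constant, and let $\kappa(P)=p(x_0)$. This functional is bounded and estimable with rate $n^\alpha$, $\alpha=\beta/(2\beta+1)$ (Tsybakov, 2009, Section 1.2). By Corollary 2.4 it has an exactly normal estimator at this rate, and all moments of $N_n/n$ of order less than $\alpha$ are bounded.

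Assume that $p_0(x_0)>0$ and that $p_0$ has a strictly smaller Hölder constant. Let $\psi$ be smooth with compact support, $\int\psi=0$ and $\psi(0)=1$. For small $\varepsilon$ and $h=n^{-1/(2\beta+1)}$, the densities $p_0+\varepsilon h^\beta\psi((\cdot-x_0)/h)$ fulfill (3.1). Hence $E_{P_0}N^\alpha=\infty$ for every estimator whose error distribution is free of $P$.

**Example 3.2** Let $\kappa(P)=\int p^2$ on a Hölder ball of densities on $[0,1]$, of order $\beta<1/4$. The optimal exponent is $\alpha^*=4\beta/(4\beta+1)$ (Bickel and Ritov, 1988; Birgé and Massart, 1995). Here $\kappa$ is Lipschitz with respect to $H$, so (3.1) fails. Corollary 2.4 nevertheless identifies $\alpha^*$ as the critical order for the moments of $N$.

**Example 3.3** Let $\mathfrak P$ be any family of distributions on $\mathbf R$, and let $\kappa$ be bounded and weakly continuous on $\mathfrak P$. After $2^l$ observations, $l\ge1$, consider all $Q\in\mathfrak P$ whose Lévy distance from the empirical distribution is less than $((l+1)/2^l)^{1/2}$. Stop when their values $\kappa(Q)$ differ by at most $\tau$, and report the supremum, or 0 if there is no such $Q$. The supremum and infimum are semicontinuous in the observations, hence measurable.

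The rule stops a.s. by continuity of $\kappa$. It is $\tau$-accurate by the Dvoretzky–Kiefer–Wolfowitz inequality $P\{\|F_n-F\|_\infty\ge\varepsilon\}\le2e^{-2n\varepsilon^2}$ (Massart, 1990). By Theorem 2.2, $\sigma$-normal estimators exist. This applies, for instance, to $p(x_0)$ in the family of all nonincreasing densities on $(0,\infty)$ which are continuous at $x_0$.

## 4 Application to the white noise model

We now ask for a Gaussian error of the whole distribution function $F_P$. For $0<\beta\le1$ let $\mathfrak P_\beta$ consist of the densities on $[0,1]$ with $|p(x)-p(y)|\le|x-y|^\beta$. For $1<\beta\le2$ we require instead $|p'|\le1$ and $|p'(x)-p'(y)|\le|x-y|^{\beta-1}$. In both cases $p\le2$.

A procedure with values in $C[0,1]$ is *$n$-Brownian* if $n^{1/2}(T-F_P)$ is a standard Brownian motion $W$ under every $P\in\mathfrak P_\beta$. Its output is thus an exact observation of

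$$dT(x)=p(x)\,dx+n^{-1/2}dW(x).$$

**Theorem 4.1** *(a) If $1/2<\beta\le2$, then for every $n$ there is an $n$-Brownian procedure whose sample size $N_n$ is independent of the observations. With a constant $C$ depending only on $\beta$, we have $P\{N_n\le m_n\}\to1$, where*

$$m_n=Cn\quad\text{if }\beta>1,\qquad m_n=C(n\log^2n)^{\beta/(2\beta-1)}\quad\text{if }\beta\le1.$$

*(b) If $\beta\le1$ and $P_0$ is the uniform distribution, every $n$-Brownian procedure fulfills*

$$P_0\{N\le m\}\le\exp[-n^\beta m^{1-2\beta}/210],\qquad m\ge n^{1/2}.\tag{4.1}$$

*Hence no such procedure exists for $\beta\le1/2$. For $1/2<\beta\le1$ we have $P_0\{N_n\le m\}\to0$ whenever $m=o(n^{\beta/(2\beta-1)})$.*

Nussbaum's theorem concerns the drift $\sqrt p$, compares the experiments in both directions and loses no constant factor, but it is approximate. Theorem 4.1 goes in one direction and is exact. As in Carter (2002), the construction uses cell counts and interpolation.

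**Proof** (i). Let $\theta\in\ell_2$ be the sequence of Haar coefficients of $n^{1/2}p$. By the Lévy–Ciesielski expansion, it suffices for (a) to generate a sequence with distribution $\mathcal N(\theta,I)$. We apply Proposition 2.5 with $\mu=\mathcal N(0,I)$ and $f_P=d\mathcal N(\theta,I)/d\mu$.

(ii). Divide $[0,1]$ into $k\ge2$ equal cells, and let $\bar p\in\mathbf R^k$ be the vector of cell averages of $p$. For $z\in\mathbf R^k$ let $\Lambda z$ interpolate the values $z_i$ linearly between the cell midpoints, with linear extrapolation at both ends. Then $\|\Lambda z\|_2\le4k^{-1/2}\|z\|$. The map $p\mapsto\Lambda\bar p$ is local and reproduces affine functions, so $\|p-\Lambda\bar p\|_\infty\le Ck^{-\beta}$. With $\gamma:=\min\{\beta,1\}$, the slope of $\Lambda\bar p$ is at most $k^{1-\gamma}$ in absolute value.

Let $Az$ be the sequence of Haar coefficients of $k^{1/2}\Lambda z/4$, so that $\|A\|\le1$. Put

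$$\xi:=4(n/k)^{1/2}\bar p,\qquad r:=\theta-A\xi.$$

Then $r$ is the coefficient sequence of $n^{1/2}(p-\Lambda\bar p)$. Its constant coefficient is at most $Cn^{1/2}k^{-\beta}$ in absolute value, and each of its $2^l$ coefficients of level $l$ is at most $Cn^{1/2}2^{-l/2}\min\{k^{-\beta},2^{-l\gamma}\}$. Denote these bounds, which do not depend on $P$, by $\rho_h$. Since $\gamma>1/2$,

$$\|r\|\le Cn^{1/2}k^{-\beta},\qquad R:=\sum_h\rho_h\le Cn^{1/2}k^{-\beta(1-1/(2\gamma))}.\tag{4.2}$$

(iii). Put

$$s:=\max\{1600(n/k)^{1/2},\,8(\log k)^{1/2}\},\qquad M:=4s(nk)^{1/2}.$$

Let $k$ be so large that $R<1$ and that Lemma 5.4 applies to $s$. Take a Poisson number of observations with mean $M$. The cell counts are independent Poisson variables with means $s\xi_i$, and $0\le\xi_i\le s/200$.

Applying Lemma 5.4 to each count gives a random vector $z\in[-s/2,s/2]^k$. Its distribution is at most $(1+Ck^{-2})^k\le e^{C/k}$ times $\mathcal N(\xi,I)$. Its conditional distribution, given the counts, is at most a constant multiple of $\mathcal N(\xi,I)$, with a constant depending only on $n$ and $k$.

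Independently, consider a centered Gaussian sequence $\zeta$ with covariance $I-AA^*$. By Markov's inequality, the event $\sum_h\rho_h|\zeta_h|\le R^{1/2}$ has probability at least $1-R^{1/2}$. Draw $\zeta$ conditionally on this event, and put $y:=Az+\zeta$.

For $z\sim\mathcal N(\xi,I)$ and unconditioned $\zeta$, the sum would have distribution $\mathcal N(A\xi,I)$. Hence the distribution of $y$ is at most $e^{C/k}(1-R^{1/2})^{-1}\mathcal N(A\xi,I)$. By (4.2) and $n\le M$,

$$|\langle r,y\rangle|\le\|r\|\,\|z\|+R^{1/2}\le CMk^{-\beta}+R^{1/2},\qquad\big|\|\theta\|^2-\|A\xi\|^2\big|\le CMk^{-\beta}.$$

Moreover,

$$\frac{d\mathcal N(A\xi,I)}{d\mathcal N(\theta,I)}(y)=\exp\big[-\langle r,y\rangle+(\|\theta\|^2-\|A\xi\|^2)/2\big].$$

Therefore $y$ has, given the counts, a $\mu$-density $g$ which fulfills, almost everywhere,

$$E_Pg\le(1+\varepsilon)f_P,\qquad g\le C_{n,k}f_P,\tag{4.3}$$

where

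$$1+\varepsilon:=(1-R^{1/2})^{-1}\exp\big[C/k+CMk^{-\beta}+R^{1/2}\big].$$

The counts take countably many values, so $g$ is jointly measurable.

(iv). For fixed $n$ we have $\varepsilon\to0$ as $k\to\infty$, because $\beta>1/2$. By (4.3), the average $\bar g$ of $l$ runs of $g$ fulfills

$$E_P(\bar g/f_P-1)_+^2\le2\varepsilon^2+2C_{n,k}^2/l.$$

This supplies random densities fulfilling (2.4), whatever the $w_j$ are.

For $g_0$ we use a single run. If $\beta>1$, take $k=\lceil n/\log n\rceil$. Then $M=O(n)$, and both $Mk^{-\beta}$ and $R$ tend to 0. If $\beta\le1$, take $k=\lceil(n\log^2n)^{1/(2\beta-1)}\rceil$. Then $Mk^{-\beta}=O((\log n)^{-1/2})$ and $R=O(1/\log n)$. In both cases $\varepsilon\to0$, and $2M\le m_n$ for a suitable $C$. For finitely many small $n$ we enlarge $k$, so that $\varepsilon<1/2$ always.

Apply Proposition 2.5 with $b=2$, $q_0=2\varepsilon$ and $v=C_{n,k}^2$. With probability $1-2\varepsilon$ the procedure makes just one run of $g_0$. The sample size of that run is at most $2M$ with probability tending to 1. This proves (a).

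(v). For (b), let $\delta:=k^{-\beta}/7$. For $\omega\in\{-1,1\}^k$ let $p_\omega(x):=1+\omega_i\delta\sin(2\pi kx)$ on the $i$-th cell. These densities belong to $\mathfrak P_\beta$, and $p_\omega\ge e^{-2\delta}$. Hence, for every Borel set $D$,

$$P_0\{T\in D,\ N\le m\}\le e^{2m\delta}P_\omega\{T\in D\}.\tag{4.4}$$

Let $z_i$ be the integral of $(2kn)^{1/2}\sin(2\pi kx)\,dT(x)$ over the $i$-th cell, defined by partial integration. Under $P_\omega$ the $z_i$ are independent $\mathcal N(\omega_it,1)$, with $t:=\delta(n/(2k))^{1/2}$.

The $2^k$ sets $D_\omega:=\{\omega_iz_i\le0\text{ for all }i\}$ cover $C[0,1]$, and $P_\omega\{T\in D_\omega\}=\Phi(-t)^k$. By log-concavity, $2\Phi(-t)\le\exp[-t(2/\pi)^{1/2}]$. Summing (4.4) over $\omega$, we obtain

$$P_0\{N\le m\}\le e^{2m\delta}(2\Phi(-t))^k\le\exp\big[\delta\big(2m-(nk/\pi)^{1/2}\big)\big].$$

The choice $k=\lceil9\pi m^2/n\rceil\le30m^2/n$ gives (4.1). For $\beta\le1/2$ the bound stays away from 1 as $m\to\infty$, so $N$ cannot be finite a.s. ∎

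**Remark 4.1** Take $k=\lceil n/\log n\rceil$ in step (iii) and leave $\zeta$ unconditioned. For every $\beta>1/2$ we then have $\|r\|\to0$, so $O(n)$ observations approximate the white noise model in total variation. For $1/2<\beta<1$, exactness is therefore polynomially more expensive than approximation. We have not determined whether the logarithmic factor in (a) is needed.

## 5 Auxiliary results

The first lemma uses the intersection of confidence intervals, as in Devroye et al. (2016).

**Lemma 5.1** *Let $\kappa:\mathfrak P\to[0,1]$, $\tau\in(0,1]$ and $\tau_i:=2^{i-2}\tau$. From $2^{2i+5}+1$ runs of a $\tau_i$-accurate estimator, for each $i\ge0$ with $\tau_i<1$, one can form an estimator $S$ with*

$$E_P\exp[(S-\kappa(P))^2/\tau^2]\le2,\qquad P\in\mathfrak P.$$

**Proof** Let $I$ be the least index with $\tau_I\ge1$, and let $D_I:=[0,1]$. For $i<I$ let $D_i$ be the closed interval of radius $\tau_i$ about the median of the runs at level $i$. By Hoeffding's inequality, $P\{\kappa(P)\notin D_i\}\le\exp[-4^{i+1}]$.

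Take the least $i$ for which $D_i\cap\dots\cap D_I$ is nonempty, and let $S$ be the left end point of this intersection. For any $i\le I$, if $\kappa(P)\in D_l$ for all $l\ge i$, then $S\in D_i$. Hence

$$P\{|S-\kappa(P)|>2\tau_i\}\le2\exp[-4^{i+1}].$$

The expectation is therefore at most $e^{1/4}+2\sum_{i\ge0}\exp[4^i-4^{i+1}]<2$. ∎

**Lemma 5.2** *Let $\eta\in(0,1/2]$, and assume that $V:=\exp[(S-\vartheta)^2/(\eta\sigma)^2]$ has expectation at most 2. Let $g$ and $f$ be the densities of $\mathcal N(S,(1-\eta)\sigma^2)$ and $\mathcal N(\vartheta,\sigma^2)$. Then*

$$E\sup_y\big(g(y)/f(y)-1\big)_+^2\le9\eta^2.$$

**Proof** Maximizing the quadratic $\log(g/f)$, and using the concavity of $u\mapsto u^\eta$, we obtain

$$\sup_yg(y)/f(y)=(1-\eta)^{-1/2}V^{\eta/2}\le(1+\eta)\big(1+\eta(V^{1/2}-1)\big).$$

The right side exceeds 1 by at most $\eta+2\eta(V^{1/2}-1)$. Since $V\ge1$, we have $E(V^{1/2}-1)^2\le EV-1\le1$. Minkowski's inequality gives the assertion. ∎

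**Lemma 5.3** *For every procedure, all $P_0,P\in\mathfrak P$ and every measurable set $D$,*

$$|P_0\{T\in D\}-P\{T\in D\}|\le6E_{P_0}\min\{1,N^{1/2}H(P_0,P)\}.$$

**Proof** Assume $H:=H(P_0,P)>0$, and put $m:=H^{-2}$. Let block $i\ge0$ consist of the observations numbered $2^i,\dots,2^{i+1}-1$. Couple a $P_0$-sample and a $P$-sample maximally within each block, independently across blocks, and use the same $U$. Block $i$ differs with probability at most $(1-(1-H^2)^{2^{i+1}})^{1/2}\le2^{(i+1)/2}H$.

Let $N$ refer to the $P_0$-sample. The outputs agree unless $N>m$, or some block with $2^i\le\min\{N,m\}$ differs. The event $\{N\ge2^i\}$ is independent of block $i$. The probability of disagreement is thus at most

$$P_0\{N>m\}+HE_{P_0}\sum_{2^i\le\min\{N,m\}}2^{(i+1)/2}\le P_0\{N>m\}+5HE_{P_0}\min\{N,m\}^{1/2}.$$

This implies the assertion. ∎

The last lemma truncates a signed kernel which is exactly unbiased. Lou, Bresler and Pananjady (2024) use signed kernels to obtain approximations in total variation. We need a pointwise bound.

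**Lemma 5.4** *For all sufficiently large $s$ there are uniformly bounded probability densities $\psi_0,\psi_1,\dots$ on $[-s/2,s/2]$ with the following property. If $L$ is Poisson with mean $s\xi$, $0\le\xi\le s/200$, then*

$$E\psi_L(x)\le(1+Ce^{-s^2/32})\varphi(x-\xi),\qquad x\in\mathbf R,$$

*with an absolute constant $C$.*

**Proof** Let $Z$ be standard normal and independent of $L$. Put

$$h_l(x):=E\big(1+(x+\mathrm iZ)/s\big)^l=s^{-l}\mathrm{He}_l(x+s),$$

where $\mathrm{He}_l$ is the monic Hermite polynomial. Rotation invariance of the complex normal distribution gives $\int h_l\varphi=1$. The Poisson generating function gives

$$Eh_L(x)=Ee^{\xi(x+\mathrm iZ)}=e^{\xi x-\xi^2/2}.\tag{5.1}$$

The zeros of $\mathrm{He}_l$ lie in $[-2\sqrt l,2\sqrt l]$. Hence $h_l\ge0$ on $[-s/2,s/2]$ for $l\le l_0:=s^2/16$. For these $l$,

$$|h_l(x)|\le E\exp[l(|x|+|Z|)/s]\le2\exp[s|x|/16+s^2/512],$$

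and therefore

$$\int_{|x|>s/2}|h_l|\varphi\le4\exp[s^2/256-49s^2/512]\le4e^{-s^2/32}.$$

For $l\le l_0$ let $\psi_l$ be the restriction of $h_l\varphi$ to $[-s/2,s/2]$, normalized. For $l>l_0$ let $\psi_l:=\psi_0$. By (5.1), for $|x|\le s/2$,

$$(1-4e^{-s^2/32})\frac{E\psi_L(x)}{\varphi(x)}\le e^{\xi x-\xi^2/2}+E\big[(|h_L(x)|+1)1_{\{L>l_0\}}\big].$$

With $V:=3/2+|Z|/s$, the last term is at most

$$2e^{-l_0}E(eV)^L\le2e^{-l_0}E\exp[es\xi V]\le4\exp[-s^2/16+3es\xi/2+e^2\xi^2/2].$$

For $\xi\le s/200$ and $|x|\le s/2$, this is at most $4e^{-s^2/32}e^{\xi x-\xi^2/2}$. Since $\varphi(x)e^{\xi x-\xi^2/2}=\varphi(x-\xi)$, the lemma is proved. ∎
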